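# When Is the Minimum Error Entropy Estimator Linear? A Sharp Threshold in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen and Principe showed that if the conditional densities are generalized uniformly dominated (GUD), the dominant alignment is a minimum error entropy (MEE) estimator. We study a parameter that has a density and is observed in independent standard Gaussian noise. In this model the GUD property holds only for Gaussian priors, and the alignment is then linear. We ask whether a linear estimator can minimize the error entropy without being a dominant alignment, and find a threshold at gain $1/2$. (1) A nonsingular optimal gain matrix is symmetric with eigenvalues in $(0,1)$. If all eigenvalues are at least $1/2$, the prior is Gaussian; no moment or smoothness assumption is needed. (2) For every such matrix with an eigenvalue below $1/2$, there are non-Gaussian, strongly log-concave priors for which the linear estimator is the unique unbiased MEE estimator. In the scalar case, the optimal gains attained by non-Gaussian priors form exactly the interval $[0,1/2)$.

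**Keywords:** entropy; minimum error entropy estimation; linear estimation; Gaussian noise

**MSC Codes:** 62B10, 62E10

## 1. Introduction

The entropy of an estimation error measures the uncertainty that an estimator leaves behind [1]. Its minimization is an alternative to the mean square error criterion in estimation theory [2] and in information theoretic learning [3]. Given a parameter $X\in\mathbb R^n$ and an observation $Y$, a measurable function $g^*$ is a *minimum error entropy* (MEE) estimator if $H(X-g^*(Y))$ exists and

$$H(X-g^*(Y))\le H(X-g(Y)) \tag{1}$$

for every measurable $g$ for which the right side exists. Here $H$ is the Shannon differential entropy, and infinite values are allowed. Adding a constant to $g$ does not change the error entropy. An estimator is *unbiased* if its error has zero mean.

Few MEE estimators are known explicitly. Janžura *et al.* [4], Otáhal [5], and Chen and Geman [6] showed that aligning the centers is optimal for unimodal conditional densities that are symmetric (isotropic, if $n>1$). Chen *et al.* [7] studied necessary conditions and sufficient conditions for optimality. Chen and Principe [8] replaced symmetry and unimodality by *generalized uniform domination* (GUD), and proved that the *dominant alignment* is an MEE estimator whenever its error entropy exists. They also showed that the unbiased MEE estimator need not be unique. A Rényi version of the symmetric case appears in [9].

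This paper concerns the observation model

$$Y=X+Z,\qquad Z\sim\mathcal N(0,I)\ \text{independent of }X, \tag{2}$$

where $X$ has a probability density function (PDF) $f$, called the prior. Any nonsingular noise covariance reduces to (2) by a change of coordinates. We call $g(y)=Ay+c$ a *linear estimator* with *gain* $A$. A Gaussian prior has a linear dominant alignment. Our question is the converse: *must a linear MEE estimator be a dominant alignment?*

For fixed loss functions, the priors with a linear optimal estimator have been studied in depth. Under squared error they are Gaussian [10]. Akyol *et al.* [11] considered even powers of the error. Barnes *et al.* [12,13] proved that under $L^p$ loss they are Gaussian for $1\le p\le2$, while for $p>2$ non-Gaussian priors exist for every scalar gain in $(0,1)$. Stability estimates for $p=2$ and $p=1$ are given in [14,15]. The method of [12,13] solves a linear convolution equation with a known kernel. Under the MEE criterion the loss is the negative logarithm of the error PDF, so the kernel depends on the unknown prior and the equation is nonlinear. In addition, a first-order condition does not by itself give global optimality.

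We first show that in model (2) only Gaussian priors give GUD conditional densities. We then answer the question for every nonsingular gain. In contrast to the $L^p$ case, the answer depends on the gain: linearity forces a Gaussian prior exactly when all eigenvalues of the gain are at least $1/2$. Section 2 treats the GUD property. Section 3 proves the result for large gains, together with a stability estimate and a version stated through the Fisher information of the prior. Section 4 constructs the non-Gaussian priors, and Section 5 concludes.

Throughout, $\phi_T$ is the PDF of $\mathcal N(0,T)$, $\phi=\phi_I$, $\lambda$ is Lebesgue measure, and $\preceq$ is the usual order on symmetric matrices. In model (2) we take $p(x|y)=f(x)\phi(y-x)/p_Y(y)$ for every $y$.

## 2. Priors with Generalized Uniformly Dominated Conditional Distributions

We begin by recalling the notion introduced in [8].

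**Definition 1:** The conditional PDF $p(x|y)$ is *GUD*, with *dominant alignment* $\pi(y)$, if for every $\varepsilon\ge0$ there is a set $D_\varepsilon$ with $\lambda(D_\varepsilon)=\varepsilon$ such that, for all $y$,

$$\int_{D_\varepsilon}p(x+\pi(y)|y)\,dx=\sup_{\lambda(B)=\varepsilon}\int_Bp(x|y)\,dx. \tag{3}$$

**Theorem 1:** In model (2), $p(x|y)$ is GUD if and only if $X$ is Gaussian.

*Proof of Theorem 1:* If $X\sim\mathcal N(\mu,T)$, the conditional law is $\mathcal N(Ay+(I-A)\mu,A)$ with $A=T(I+T)^{-1}$. Hence $Ay$ is a dominant alignment.

Conversely, assume (3). Put $k=f\phi$, $\ell_y(x)=x\cdot y+\log k(x)$ and $s=\lambda\{f>0\}$. Then $p(x|y)=\exp(\ell_y(x)-K(y))$, where $K(y)=\log\int e^{x\cdot y}k(x)\,dx$ is finite and smooth on $\mathbb R^n$.

Fix $0<\varepsilon<s$ and let $B_y=D_\varepsilon+\pi(y)$. We have

$$\operatorname*{ess\,inf}_{B_y}\ell_y\ \ge\ \operatorname*{ess\,sup}_{\mathbb R^n\setminus B_y}\ell_y\ >-\infty .$$

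If the first inequality failed, exchanging two sets of equal measure would contradict (3). The second holds because $\varepsilon<s$. Thus $e^{\ell_y}$ is essentially bounded away from zero on $B_y$, and so $|x|$ and $\ell_y$ are integrable on $B_y$. Moreover,

$$\psi_\varepsilon(y):=\frac1\varepsilon\int_{B_y}\ell_y=\frac1\varepsilon\max_{\lambda(B)=\varepsilon}\int_B\ell_y=\frac1\varepsilon\int_0^\varepsilon\ell_y^*(t)\,dt, \tag{4}$$

where $\ell_y^*$ is the logarithm of the decreasing rearrangement of $e^{\ell_y}$. Let $c_\varepsilon$ be the centroid of $D_\varepsilon$. Using $B_y$ as a competitor at another point $y'$ gives

$$\psi_\varepsilon(y')\ge\psi_\varepsilon(y)+(y'-y)\cdot(\pi(y)+c_\varepsilon).$$

So $\psi_\varepsilon$ is a finite convex function, with gradient $\pi+c_\varepsilon$ almost everywhere.

For $\varepsilon<\varepsilon'<s$, the locally Lipschitz function $\psi_\varepsilon-\psi_{\varepsilon'}$ therefore has constant gradient and is affine. By (4) it is nonnegative on all of $\mathbb R^n$, so it is constant. Hence $\psi_\varepsilon(y)-\psi_\varepsilon(0)$ does not depend on $\varepsilon$, and $\ell_y^*-\ell_0^*$ is almost everywhere constant on $(0,s)$. The decreasing rearrangements of $p(\cdot|y)$ and $p(\cdot|0)$ are thus proportional. Both integrate to one, so they are equal.

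For $z>0$, the set $\{x:p(x+\pi(y)|y)>z\}$ now has a finite measure $\varepsilon(z)$ independent of $y$. Up to null sets, it is the only set of that measure on which $p(\cdot+\pi(y)|y)$ has maximal integral, so it equals $D_{\varepsilon(z)}$. All conditional PDFs are therefore translates of one another. Their covariance $\nabla^2K(y)$ is constant, so $k$ is a multiple of a Gaussian PDF. The PDF $f=k/\phi$ is then the exponential of a quadratic polynomial, and hence Gaussian.

Q.E.D. (*Theorem 1*)

**Remark 1:** For $n=1$, Barnes *et al.* [12, Theorem 3] reach the same conclusion from symmetry of the conditional laws. GUD families need not be symmetric or unimodal. By Theorem 1, our question amounts to asking which non-Gaussian priors have a linear MEE estimator.

## 3. Linear MEE Estimators with Large Gain

**Theorem 2:** In model (2), let $Ay+c$ be an MEE estimator, with $A$ nonsingular. Then:

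(a) $A$ is symmetric and $0\prec A\prec I$;

(b) if $A\succeq\frac12I$, then $X$ is Gaussian with covariance $A(I-A)^{-1}$, and $Ay+c$ is a dominant alignment.

*Proof of Theorem 2:* We may take $c=0$. For any nonsingular $A$, the error

$$W=X-AY=(I-A)X-AZ$$

has the PDF $q(w)=E\,\phi_{AA^{\mathsf T}}(w-(I-A)X)$, which is positive, smooth and bounded. Let $\rho=\nabla\log q$. Differentiation under the expectation gives Tweedie's formula [16]:

$$E[Z|W]=A^{\mathsf T}\rho(W). \tag{5}$$

In particular, $\rho(W)$ is square integrable. Define

$$b(Y)=E[\rho(W)|Y],\qquad J(W)=E[\rho(W)\rho(W)^{\mathsf T}].$$

We need three lemmas. The first is a quantitative form of the usual first-order condition (compare [7]).

**Lemma 1:** If $A$ is nonsingular and $H(W)<\infty$, then

$$\inf_gH(X-g(Y))\le H(W)-\tfrac12E|A^{\mathsf T}b(Y)|^2. \tag{6}$$

*Proof of Lemma 1:* The function $\log q(w)+\frac12|A^{-1}w|^2$ is the logarithm of a Laplace transform, so it is convex. Hence

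$$-\log q(w+t)\le-\log q(w)-\rho(w)\cdot t+\tfrac12|A^{-1}t|^2.$$

The variable $U=W+AA^{\mathsf T}b(Y)$ is the error of an estimator. The last inequality bounds $E[-\log q(U)]$ by the right side of (6). By Gibbs' inequality, $H(U)$ exists and is at most $E[-\log q(U)]$.

Q.E.D. (*Lemma 1*)

**Lemma 2:** If $A$ is nonsingular and $b(Y)=0$ almost surely, then $A=J(W)^{-1}$ and $0\prec A\prec I$.

*Proof of Lemma 2:* The sum $W+Z=(I-A)Y$ is a function of $Y$. For $u\in\mathbb R^n$ and real $t$, integration by parts gives

$$0=E\big[\rho(W)e^{itu\cdot(W+Z)}\big]=-itu\,Ee^{itu\cdot W}+E\big[\rho(W)e^{itu\cdot W}(e^{itu\cdot Z}-1)\big].$$

Divide by $it$ and let $t\to0$. Dominated convergence yields $E[\rho(W)Z^{\mathsf T}]=I$. By (5) this reads $J(W)A=I$, so $A$ is symmetric and positive definite.

It also follows that $Z-A\rho(W)$ has second moment matrix $I-A$, so $A\preceq I$. Suppose $Au=u$. Then $u\cdot Z=u\cdot A\rho(W)$ almost surely, and so $u\cdot E[Z|Y]=0$. Since $E[Z|Y]=-\nabla\log p_Y(Y)$, the PDF $p_Y$ is constant in the direction $u$. This forces $u=0$.

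Q.E.D. (*Lemma 2*)

The next lemma explains the threshold. When $2A-I\succeq0$, adding noise to a multiple of the observation produces a variable that is exchangeable with the error.

**Lemma 3:** Let $A$ be symmetric with $\frac12I\preceq A\prec I$, and let $Z'\sim\mathcal N(0,I)$ be independent of $(X,Z)$. Put

$$W'=(I-A)Y+(2A-I)^{1/2}Z',\qquad m(w)=w+A\rho(w). \tag{7}$$

Then $(W,W')$ and $(W',W)$ have the same law, $m(W)-m(W')$ is square integrable, and

$$E[m(W)-m(W')\,|\,W']=A\,E[b(Y)\,|\,W']. \tag{8}$$

*Proof of Lemma 3:* Let $X_0=(I-A)X$. The pair $(W-X_0,W'-X_0)$ is independent of $X$ and is centered Gaussian with covariance

$$\begin{pmatrix}A^2&-A(I-A)\\-A(I-A)&A^2\end{pmatrix}. \tag{9}$$

This proves exchangeability. Square integrability follows because $W-W'$ is Gaussian and $\rho(W)$ is square integrable.

Gaussian regression gives $E[W-W'|X,W']=-A^{-1}(W'-X_0)$. Since $(X,W')$ has the law of $(X,W)$, formula (5) gives $E[W'-X_0|W']=-A^2\rho(W')$. Therefore

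$$E[W-W'|W']=A\rho(W'),$$

and the left side of (8) equals $A\,E[\rho(W)|W']$. Conditioning first on $(Y,Z')$ gives (8).

Q.E.D. (*Lemma 3*)

We return to the theorem. Comparison with $g(y)=y$ shows that $H(W)\le H(Z)<\infty$. Lemma 1 gives $b(Y)=0$, and Lemma 2 proves (a).

For (b), we use the antisymmetry argument familiar from Stein's method of exchangeable pairs [17]. Let $m_j$ be a coordinate of $m$. By (8), the difference $m_j(W)-m_j(W')$ is orthogonal to $\arctan m_j(W')$. By exchangeability it is also orthogonal to $\arctan m_j(W)$. Hence

$$E\big[(m_j(W)-m_j(W'))(\arctan m_j(W)-\arctan m_j(W'))\big]=0,$$

and so $m(W)=m(W')$ almost surely.

Let $S=(W+W')/2$ and $D=(W-W')/2$. By (9), $D\sim\mathcal N(0,A/2)$ is independent of $S$. The variable $S$ has a PDF because $X_0$ does. By Fubini's theorem and continuity of $m$, there is a set $\Gamma$ of positive Lebesgue measure such that

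$$m(s+d)=m(s-d)\qquad\text{for all }s\in\Gamma,\ d\in\mathbb R^n.$$

Composing two of these reflections shows that every element of $2(\Gamma-\Gamma)$ is a period of $m$. By the Steinhaus theorem this set contains a neighborhood of the origin, so $m$ equals a constant $\mu$.

Thus $\rho(w)=-A^{-1}(w-\mu)$, that is, $W\sim\mathcal N(\mu,A)$. Dividing characteristic functions gives $(I-A)X\sim\mathcal N(\mu,A-A^2)$. So $X$ is Gaussian with covariance $A(I-A)^{-1}$, and $Ay$ is the alignment found in Theorem 1.

Q.E.D. (*Theorem 2*)

The threshold can also be expressed through the prior alone. If $f$ is weakly differentiable, write $\rho_X=\nabla f/f$, and let $J(X)=E[\rho_X(X)\rho_X(X)^{\mathsf T}]$ be the Fisher information matrix. Note that $J(Z)=I$.

**Corollary 1:** In model (2), suppose that $E|X|^2<\infty$ and $J(X)\preceq I$. Then a linear MEE estimator, of any gain, exists if and only if $X$ is Gaussian.

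*Proof:* A Gaussian prior has a linear MEE estimator by Theorem 1 and [8]. Conversely, let $Ay$ be an MEE estimator and let $W=X-AY$. The joint PDF of $(W,Y)$ is $f(w+Ay)\phi(y-w-Ay)$. Differentiating in $w$ and integrating over $y$ shows that $W$ has score $E[\rho_X(X)+Z|W]$. Hence

$$J(W)\preceq J(X)+I\preceq2I. \tag{10}$$

Together with the finite second moment, this makes $H(W)$ finite.

Suppose $Av=0$ for a unit vector $v$. Then $N=v\cdot Z$ is independent of $W$. For $0<t<1$, the estimator $Ay+tvv^{\mathsf T}(I-A)y$ has error

$$(I-tvv^{\mathsf T})(W-sNv),\qquad s=t/(1-t).$$

Let $Z'\sim\mathcal N(0,I)$ be independent of $W$. De Bruijn's identity and the decrease of Fisher information under convolution [18] give

$$H(W-sNv)\le H(W+sZ')\le H(W)+\tfrac12s^2\operatorname{tr}J(W).$$

The new error entropy is at most $H(W)+\log(1-t)+ns^2$, which is below $H(W)$ for small $t$. So $A$ is nonsingular. Lemmas 1 and 2 and (10) give $A=J(W)^{-1}\succeq\frac12I$, and Theorem 2 applies.

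Q.E.D. (*Corollary 1*)

Strictly above the threshold, the same construction measures how much a linear estimator loses.

**Theorem 3:** In model (2), assume that $E|X|^2<\infty$ and that $X$ satisfies the Poincaré inequality $\operatorname{Var}u(X)\le C\,E|\nabla u(X)|^2$ for smooth $u$. Let $A$ be symmetric with $aI\preceq A\prec I$, where $a>1/2$, and let $W=X-AY$. Then

$$H(W)-\inf_gH(X-g(Y))\ \ge\ a\theta^2\,D_{\rm KL}\big(W\,\|\,\mathcal N(EW,A)\big),\qquad\theta=\frac{2a-1}{a^2+C(1-a)^2}. \tag{11}$$

*Proof of Theorem 3:* We keep the notation of Lemma 3 and put $r=(1-a)/a<1$. The convex function in the proof of Lemma 1 is bounded above by a quadratic, so its gradient grows at most linearly. The same is then true of $m$. Let $u$ be a coordinate of $m$.

In an eigenbasis of $A$, the Gaussian pair (9) splits into independent coordinate pairs with correlations $-r_i\in[-r,0)$. Under this coupling the product Hermite polynomial of multi-index $k$ has correlation $\prod_i(-r_i)^{k_i}$, and different multi-indices are uncorrelated. For $k\ne0$ this product is at most $r^2$. Expanding conditionally on $X$, we obtain

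$$\tfrac12E(u(W)-u(W'))^2\ge(1-r^2)\,E\operatorname{Var}(u(W)|X). \tag{12}$$

Next let $\bar u(x)=E\,u((I-A)x-AZ)$. Gaussian integration by parts gives

$$\nabla\bar u(x)=-(I-A)A^{-1}E\big[Z\,u((I-A)x-AZ)\big].$$

By Bessel's inequality, $|\nabla\bar u(x)|^2\le r^2\operatorname{Var}(u(W)|X=x)$. The variance decomposition and the Poincaré inequality now give

$$\operatorname{Var}u(W)\le(1+Cr^2)\,E\operatorname{Var}(u(W)|X). \tag{13}$$

Note that $\theta=(1-r^2)/(1+Cr^2)$ and $Em(W)=EW$. Put $m_0=m-EW$. Summing (12) and (13) over the coordinates and using (8),

$$\theta\,E|m_0(W)|^2\le\tfrac12E|m(W)-m(W')|^2=-E[Ab(Y)\cdot m_0(W')].$$

By the Cauchy–Schwarz inequality, $E|Ab(Y)|^2\ge\theta^2E|m_0(W)|^2$.

Finally, let $\gamma$ be the PDF of $\mathcal N(EW,A)$, so that $\nabla\log(q/\gamma)=A^{-1}m_0$. The Gaussian logarithmic Sobolev inequality [19] gives

$$D_{\rm KL}(q\|\gamma)\le\tfrac12E|A^{1/2}\nabla\log(q/\gamma)(W)|^2\le\frac1{2a}E|m_0(W)|^2.$$

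Since $H(W)$ is finite, Lemma 1 completes the proof.

Q.E.D. (*Theorem 3*)

## 4. Linear MEE Estimators without a Dominant Alignment

We now show that one eigenvalue below $1/2$ is enough to admit non-Gaussian priors. Gaussian densities modulated by a cosine were used in [12,13] for $L^p$ losses with $p>2$, and we borrow that form. There, the loss fixes the frequency and the amplitude is free. Here, the amplitude must solve a nonlinear equation, and global optimality needs a separate proof.

**Theorem 4:** Let $A$ be symmetric with $0\prec A\prec I$. Suppose that $Av=av$, where $|v|=1$ and $a<1/2$. Put $T=A(I-A)^{-1}$ and $\tau=a/(1-a)$. For every sufficiently large $\omega$, the equation

$$E\left[\frac{\delta\sin^2(\omega N)}{1-\delta\cos(\omega N)}\right]=e^{-\omega^2/2},\qquad N\sim\mathcal N(0,1), \tag{14}$$

has a unique solution $\delta\in(0,1)$, and

$$f(x)\propto\phi_T(x)\left(1-\alpha\cos\frac{\omega\,v\cdot x}{\sqrt a}\right),\qquad\alpha=\delta e^{\tau\omega^2/2}, \tag{15}$$

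is an even, real-analytic, strongly log-concave, non-Gaussian PDF. For this prior, the MEE estimators in model (2) are exactly the functions equal almost everywhere to $Ay+c$, $c\in\mathbb R^n$. In particular, $Ay$ is the unique unbiased MEE estimator.

*Proof of Theorem 4:* We first prove a criterion for global optimality and uniqueness. It assumes neither model (2) nor the GUD property.

**Proposition 1:** Let $\xi\in\mathbb R^n$ have finite entropy and a positive $C^1$ PDF $q$ with $\nabla q$ integrable. Write the conditional PDF of $\xi$ given $Y=y$ as $q(w)R(w,y)$. Put $\kappa=1/200$, and assume:

(1) $\|q-\phi\|_1\le1/10$;

(2) $R$ is $C^2$ in $w$, and $|R-1|$, $|\nabla_wR|$ and $\|\nabla_w^2R\|_{\rm op}$ are everywhere at most $\kappa$;

(3) $\int R(w,y)\nabla q(w)\,dw=0$ for every $y$.

Let $(\tilde\xi,\tilde Y)$ be an independent copy of $(\xi,Y)$. Then for every measurable $h$,

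$$H(\xi+h(Y))\ge H(\xi)+\frac M{200},\qquad M=E\min\{|h(Y)-h(\tilde Y)|^2,1\}. \tag{16}$$

*Proof of Proposition 1:* Let $q_h$ be the PDF of $\xi+h(Y)$, and let $\Lambda=q_h(\xi+h(Y))/q(\xi)$. Then

$$E\Lambda=E\int R(w,Y)\,q_h(w+h(Y))\,dw=E\,R\big(\tilde\xi+h(\tilde Y)-h(Y),Y\big)<\infty. \tag{17}$$

So $H(\xi+h(Y))=H(\xi)-E\log\Lambda$ exists. From $-\log x\ge2(1-\sqrt x)$ we get

$$H(\xi+h(Y))-H(\xi)\ge E(1-\sqrt\Lambda)^2-(E\Lambda-1). \tag{18}$$

We estimate the two terms separately.

*The first term.* For $|t|\le1$, condition (1) shows that the characteristic function of $q$ satisfies $|\hat q(t)|\ge e^{-1/2}-1/10>1/2$. Given $\Delta\in\mathbb R^n$, choose such a $t$ with $t\cdot\Delta=z:=\min\{|\Delta|,1\}$. Then

$$2\big\|\sqrt q-\sqrt{q(\cdot-\Delta)}\big\|_2\ge\|q-q(\cdot-\Delta)\|_1\ge|\hat q(t)|\,|e^{iz}-1|\ge z\sin\tfrac12 .$$

Hence $\|\sqrt q-\sqrt{q(\cdot-\Delta)}\|_2^2\ge z^2/18$. For independent copies $F,\tilde F$ of a random element of $L^2$ and a fixed $G\in L^2$, we have $E\|F-G\|_2^2\ge\frac12E\|F-\tilde F\|_2^2$. Since $R\ge1-\kappa$, it follows that

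$$E(1-\sqrt\Lambda)^2\ge(1-\kappa)\,E\big\|\sqrt{q(\cdot-h(Y))}-\sqrt{q_h}\big\|_2^2\ge\frac{1-\kappa}{36}M. \tag{19}$$

*The second term.* By Fubini's theorem there is a vector $c$ with $E\min\{|h(Y)-c|^2,1\}\le M$. Let

$$h_0=(h-c)\mathbf 1_{\{|h-c|\le1\}},\qquad\beta=\Pr(|h(Y)-c|>1),$$

so that $\beta+E|h_0(Y)|^2\le M$. Replacing $h$ by $h_0$ in the last expression of (17) changes it by at most $4\kappa\beta$. Taylor's formula then gives

$$E\Lambda\le4\kappa\beta+E\,R(\tilde\xi,Y)+E\big[\nabla_wR(\tilde\xi,Y)\cdot(h_0(\tilde Y)-h_0(Y))\big]+\kappa E|h_0(Y)|^2.$$

We have $E\,R(w,Y)=1$, and hence $E\,\nabla_wR(w,Y)=0$, for every $w$. Thus $E\,R(\tilde\xi,Y)=1$, and the term containing $h_0(\tilde Y)$ vanishes. By condition (3), $\int q\,\nabla_wR\,dw=-\int R\,\nabla q\,dw=0$ for every $y$, so the linear term containing $h_0(Y)$ also vanishes. Therefore

$$E\Lambda-1\le4\kappa M. \tag{20}$$

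Since $(1-\kappa)/36-4\kappa>1/200$, inequality (16) follows from (18)–(20).

Q.E.D. (*Proposition 1*)

Next we solve (14). Put $\eta=e^{-\omega^2/2}$ and assume $\eta\le1/10$. The left side of (14) is continuous and strictly increasing in $\delta\in[0,1)$, and vanishes at $\delta=0$. At $\delta=3\eta$ it is at least

$$\frac{3\eta}{1+3\eta}\cdot\frac{1-\eta^4}2>\eta .$$

So there is a unique solution, and it satisfies $\delta<3\eta$. Because $a<1/2$ we have $\tau<1$, and consequently

$$0<\delta<\alpha<3e^{-(1-\tau)\omega^2/2},\qquad\alpha\omega^2\to0\quad(\omega\to\infty). \tag{21}$$

For large $\omega$, (15) is therefore a positive PDF, and $\nabla^2\log f\to-T^{-1}$ uniformly. This gives the stated properties of $f$.

Let $\xi=A^{-1/2}(X-AY)$. Under the Gaussian prior $\phi_T$, the variables $\xi\sim\mathcal N(0,I)$ and $Y\sim\mathcal N(0,(I-A)^{-1})$ would be independent. Under (15), their joint PDF is thus proportional to

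$$\phi(w)\,\phi_{(I-A)^{-1}}(y)\,\big(1-\alpha\cos(\omega\,v\cdot w+\vartheta)\big),\qquad\vartheta=\omega\sqrt a\;v\cdot y.$$

Under $\phi_{(I-A)^{-1}}$, the phase $\vartheta$ has variance $\tau\omega^2$. Integrating over each variable in turn gives

$$q(w)=\phi(w)\frac{1-\delta\cos(\omega\,v\cdot w)}{1-\delta\eta},\qquad q(w)R(w,y)=\phi(w)\frac{1-\alpha\cos(\omega\,v\cdot w+\vartheta)}{1-\alpha\eta\cos\vartheta}. \tag{22}$$

Here $\|q-\phi\|_1=O(\delta)$, while $R-1$ and its first two derivatives in $w$ are uniformly $O(\alpha\omega^2)$. By (21), conditions (1) and (2) hold for large $\omega$.

To check condition (3), note that

$$\nabla\log q(w)=-w+\frac{\delta\omega\sin(\omega\,v\cdot w)}{1-\delta\cos(\omega\,v\cdot w)}\,v$$

is odd. When it is integrated against $qR$, only the term $\alpha\sin\vartheta\,\sin(\omega\,v\cdot w)$ in the numerator of $qR$ contributes. Using $E[N\sin(\omega N)]=\omega\eta$, we obtain

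$$\int R(w,y)\nabla q(w)\,dw=\frac{\alpha\omega\sin\vartheta}{1-\alpha\eta\cos\vartheta}\left(E\left[\frac{\delta\sin^2(\omega N)}{1-\delta\cos(\omega N)}\right]-\eta\right)v,$$

which is zero by (14).

Any estimator can be written as $g(y)=Ay-A^{1/2}h(y)$, and its error is $A^{1/2}(\xi+h(Y))$. By Proposition 1,

$$H(X-g(Y))\ge H(X-AY)+M/200.$$

We have $M=0$ exactly when $h$ is constant almost everywhere. Since $EX=0$, the only unbiased minimizer is $Ay$.

Q.E.D. (*Theorem 4*)

**Remark 2:** For these priors, no dominant alignment exists, by Theorem 1. The MEE estimator is not the conditional mean either, since (22) gives

$$E[X|Y=y]=Ay+\frac{\sqrt a\,\alpha\omega\eta\sin\vartheta}{1-\alpha\eta\cos\vartheta}\,v.$$

**Remark 3:** The bound $J(X)\preceq I$ in Corollary 1 cannot be replaced by $J(X)\preceq\gamma I$ for any $\gamma>1$. Take $A=aI$ with $a<1/2$ and $(1-a)/a<\gamma$. For the priors (15), $J(X)=E[-\nabla^2\log f(X)]$ tends to $\frac{1-a}aI$ as $\omega\to\infty$.

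In the scalar case only the gain $a=0$ remains. The next example shows that it occurs, so the MEE estimator may ignore an informative observation altogether.

**Example 1:** Let $n=1$ and let $X$ be uniform on $[0,L]$. For all sufficiently small $L$, the MEE estimators in model (2) are exactly the almost everywhere constant functions.

To prove this, we estimate $X/L$, which has PDF $u=\mathbf 1_{[0,1]}$ and entropy zero. Its conditional PDF $p_y$ is proportional to $\exp(Lxy-L^2x^2/2)$ on $[0,1]$. With $s=L|Y|+L^2$, we have on this interval

$$p_Y\ge e^{-s},\qquad|p_Y-1|\le se^s,\qquad|p_Y'|\le se^s. \tag{23}$$

Since $s\le L|Z|+2L^2$, we have $Ee^s\to1$ and $E[s^2e^{3s}]\to0$ as $L\to0$.

Let $h=h(Y)$ be any estimator, shifted to have median zero. Put $t=\min\{|h|,1\}$ and $M_1=E[te^{-s}]$. Write the error PDF as $q_h=u+d_0+d_1$, where

$$d_0=E[u(\cdot+h)-u],\qquad d_1=E[r_Y(\cdot+h)-r_Y],\qquad r_y=p_y-u.$$

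This uses $Er_Y=0$. By (23), the error leaves $[0,1]$ with probability at least $M_1$. Hence

$$\int q_h^2\le1-2M_1+\|d_0+d_1\|_2^2. \tag{24}$$

By (23) again, $\|r_Y(\cdot+h)-r_Y\|_2^2\le3ts^2e^{2s}$. The Minkowski and Cauchy–Schwarz inequalities give

$$\|d_1\|_2^2\le3M_1E[s^2e^{3s}].$$

For $d_0$, let $\chi(x)=|u(x+h)-u(x)|\in\{0,1\}$, so that $d_0(x)^2\le E[e^s\chi(x)]\,E[e^{-s}\chi(x)]$. The first factor is at most $Ee^s$. For $x\notin[0,1]$ it is at most $Ee^s-\frac12$, because $\chi(x)=1$ then forces a fixed strict sign of $h$. The integral of $\chi$ equals $t$ both over $[0,1]$ and over its complement. Therefore

$$\|d_0\|_2^2\le\big(2Ee^s-\tfrac12\big)M_1.$$

For small $L$, chosen independently of $h$, these bounds give $\|d_0+d_1\|_2^2\le\frac74M_1$. By Jensen's inequality and (24),

$$H(q_h)\ge-\log\int q_h^2\ge M_1/4.$$

This is positive unless $h=0$ almost surely, which proves the claim.

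Theorems 2 and 4 and Example 1 together settle the scalar problem for every gain.

**Corollary 2:** Let $n=1$ and $a\in\mathbb R$. There is a non-Gaussian prior PDF for which $ay$ is an MEE estimator in model (2) if and only if $0\le a<1/2$.

## 5. Conclusion

In additive Gaussian noise, a dominant alignment exists only for Gaussian priors. Whether a linear MEE estimator must be such an alignment depends on its gain. When all eigenvalues of the gain are at least $1/2$, the error is exchangeable with a noisier version of the observation, and this forces a Gaussian prior. For a symmetric gain $0\prec A\prec I$ with an eigenvalue below $1/2$, there is a continuum of non-Gaussian priors for which the linear estimator is the unique unbiased minimizer. We have not classified all priors below the threshold, or the singular optimal gains in dimension $n>1$. The corresponding question for Rényi entropies is also left open.
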